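# Localised by the Contrast: Limits of Whole-Recording ICA when Motor Unit Drift Is Resolved

Claude

*Autonomous unpublished manuscript*

## Abstract

HarmonICA fits a static separator to an entire dynamic EMG recording. Its analysis shows that, for square mixing, drift biases this separator by at most the order of the drift. We determine how this guarantee fails when whitening keeps more components than there are sources. All results concern population contrasts of independent, positively skewed sources. For drift and noise of the same small order, $k$ extra components can destroy the skewness maxima of $2k$ sources, and no more. Our main result describes the maxima that appear instead. Suppose a waveform drifts cyclically with $n$ harmonics, which the array resolves without noise, so that a static filter recovers the source exactly. Then every positive local maximum of skewness or kurtosis that responds to the source has squared correlation at most $2/(n+1)$ with it. Its energy is concentrated in one window covering $O(1/n)$ of the cycle, however small the drift. For skewness, the correlation bound is tight within a factor of four. Under explicit signal-to-noise conditions, we extend the skewness correlation and recall bounds to Gaussian noise, geometrically decaying harmonics and reversing sweeps, for maxima dominated by one source.

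## 1 Introduction

Motor unit decomposition recovers spike trains from multichannel electromyography (EMG) by independent component analysis (ICA). During movement the waveform of each unit changes, and an ICA filter often detects the unit during only part of the recording. Clarke et al. [1] document this behaviour, along with a unit that ICA splits in two. Their method, HarmonICA, retains the static ICA separator and adds a time-varying compensator.

Their Proposition 1′ supports fitting the separator to uncompensated data. It states that the whole-recording skewness has a local maximum within $O(\varepsilon)$ of each true separator, where $\varepsilon$ is the mean drift. It assumes that the number $K$ of whitened components equals the number $\bar M$ of extended sources. One might expect $K>\bar M$ to be easier, since the extra dimensions allow a static filter to cancel the drift.

We show that the extra dimensions have a second effect. A filter that can flatten the spike amplitudes can also concentrate them in time, and the contrast rewards concentration. In the resolved setting this preference removes every good local maximum, so a better initialisation or more restarts cannot find one.

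Theorem 1 treats noiseless cyclic drift with $n$ resolved harmonics. At every positive local maximum that responds to the source, only a fraction $\Theta(1/n)$ of its spikes reach half the peak height, although a perfect static separator exists. Theorem 2 gives noisy versions. Theorem 3 locates the onset for small drift and noise. A source keeps its skewness maximum if it supplies less than half of the variance in every extra direction, and loses it if it supplies more than half in some direction.

## 2 Related Work

**Maxima of ICA contrasts.** For static invertible mixtures, the maxima of the kurtosis contrast separate the sources [2]. This underlies one-unit FastICA [3]. Such optima are known to persist approximately under weak dependence and noise [4], and under small drift of a square mixture [1]. We give the threshold at which the last result fails for tall mixtures, and describe the maxima beyond it.

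**Preference for uneven amplitudes.** Random rescaling raises kurtosis [5]. With too few effective samples, ICA overlearns isolated spikes and bumps [6]. Closest to our setting, Klotz and Rohlén [7] observe that EMG contrasts reward variable spike heights and outliers, and discuss single-spike solutions. These works explain why localised outputs can score well. We prove that, for resolved drift, *all* the relevant local maxima are localised, even with unlimited data.

**Static filters for moving sources.** Koldovský et al. [8] study time-varying mixtures that admit a constant separating vector. Our main setting belongs to this class. A drifting source occupies several dimensions, as in multidimensional ICA [9], and our question is which direction the pooled contrast selects within them.

**Polynomial inequalities.** The order of the *global* maximum of an $L^d/L^2$ ratio over trigonometric polynomials is classical [10]. We are not aware of an earlier bound of the same order for every local maximum. Our proof uses M. Riesz's moment identities for conjugate functions [11]. Its frequency-shifted perturbations are in the spirit of sideband instability [12].

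## 3 Method

### 3.1 Preliminaries

**Model.** We use the extended mixture

$$
\mathbf x=\sum_{j=1}^{\bar M}\mathbf h_j(\varphi)\,s_j+\boldsymbol\omega\in\mathbb R^K. \tag{1}
$$

The movement phase $\varphi$ is uniform on $[0,2\pi)$, the waveforms $\mathbf h_j$ are bounded, and $\boldsymbol\omega$ is centred Gaussian noise, possibly zero. The sources are bounded, with mean zero, variance one, $\gamma_j=\mathbb E s_j^3>0$ and $\mathbb E s_j^4>3$. The phase, the noise and all sources are mutually independent.

Standardised spike trains with firing probability below $1/5$ meet the moment conditions. If firing is independent across units and samples, (1) covers convolutive mixing, with one source for each unit and delay.

**Outputs and contrasts.** An *output* is a variable $u=\mathbf w^\top\mathbf x$. Its *gain* on source $j$ is the function $p(\varphi)=\mathbf w^\top\mathbf h_j(\varphi)$. We study local maxima, strict or not, of

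$$
J_d(u)=\mathbb E u^d\quad\text{subject to}\quad \mathbb E u^2=1,\qquad d\in\{3,4\}.
$$

HarmonICA uses kurtosis ($d=4$) for its seeds and skewness ($d=3$) for its separator. Invertible whitening does not change the set of outputs, so it does not change these maxima. A local maximum is *positive* if $J_d(u)>0$.

**Metrics.** Write $\langle g\rangle$ for the average of $g$ over $\varphi$, $\|g\|^2=\langle|g|^2\rangle$, and $\hat g_m$ for its Fourier coefficients. A unit-variance output with gain $p$ has $\operatorname{corr}(u,s_j)=\langle p\rangle$. Its *recall* at relative threshold $\tau\in(0,1)$ is

$$
R_\tau=\Pr\big(|p(\varphi)|\ge\tau\|p\|_\infty\big).
$$

This is the fraction of the source's spikes whose own contribution reaches $\tau$ times the largest one. A perfect separator has correlation and recall equal to one.

### 3.2 Resolved Drift

Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$, with $n\ge1$. Each of the following assumptions concerns one source $j$.

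- **(B1) Noiseless resolution.** Every gain on source $j$ lies in $\mathcal T_n$, and $g(\varphi)s_j$ is an output for every $g\in\mathcal T_n$.

- **(B2) Resolution above the noise.** Every gain on source $j$ lies in $\mathcal T_{\bar n}$, for some $\bar n\ge n$. There are numbers $0\le\sigma_0\le\dots\le\sigma_{\bar n}$, with $\sigma_n\le1/10$, such that each $g\in\mathcal T_{\bar n}$ is the gain of a filter that cancels all other sources and has noise variance at most
$$\|g\|_\sigma^2=\sum_m\sigma_{|m|}^2|\hat g_m|^2 .$$
If $\bar n>n$, we also require a decay condition for some $\kappa\ge1$. Every output with gain $g$ has variance at least $\|g\|_\sigma^2/\kappa$, and $\sigma_{m+\lfloor n/2\rfloor}^2\ge100\kappa\,\sigma_m^2$ whenever both sides are defined.

- **(B3) Reversing sweep.** Assumption (B2) holds with $\bar n=n$ and with cosine polynomials in place of $\mathcal T_n$. This describes a waveform that is polynomial of degree $n$ in a sinusoidally swept joint angle.

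Without noise, (B1) holds when $\mathbf h_j$ has degree $n$ and its $2n+1$ real Fourier vectors are linearly independent modulo the span of the other waveforms. Taking $g=1$ then gives a perfect static separator.

The size of the drift plays no part in (B1). For example, take

$$
\mathbf h_1(\varphi)=\mathbf h_1^*+\varepsilon\sum_{m=1}^n(\mathbf b_m\cos m\varphi+\mathbf b_m'\sin m\varphi),
$$

with static waveforms for the other sources and all the vectors orthonormal. This drift has rank one in the sense of assumption (A3) of [1], and it satisfies (B1) for every $\varepsilon>0$.

For a noiseless convolutive mixture of degree $n$ in a uniformly advancing phase, (B1) holds if the spatial vectors of all units, taps and harmonics are linearly independent and whitening retains the signal subspace.

## 4 Results

All proofs are in Appendix A.

### 4.1 Main result

**Theorem 1 (every maximum is localised).** *Assume (B1) and let $d\in\{3,4\}$. Let $u$ be a positive local maximum of $J_d$ whose gain $p$ on source $j$ is not identically zero. Then $u=p(\varphi)s_j$, and the following hold.*

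*(a) The correlation satisfies*
$$\operatorname{corr}(u,s_j)^2\le\frac{2}{n+1}.$$
*For $d=3$, the squared correlation is also at least $1/(2n+1)$.*

*(b) For every $\tau\in(0,1)$,*
$$\frac{1-\tau}{\pi n}\le R_\tau\le\frac{2}{\tau^2(n+1)}.$$

*(c) For every $\alpha\in(0,1]$, there is an arc covering a fraction $\alpha$ of the cycle outside which $u$ has at most a fraction $28/(\alpha(n+1))$ of its energy.*

*(d) For every absolute threshold $a>0$, $\Pr(|p|\ge a)\le 11/(a\sqrt{n+1})$.*

Part (c) rules out outputs that spread their energy over many distant bursts. Part (d) shows that recall also tends to zero when the threshold is a fixed multiple of the output's standard deviation.

### 4.2 Noise, decaying harmonics and reversing sweeps

**Theorem 2 (localisation in noise).** *Let $u$ be a positive local maximum of $J_3$ at which source $j$ supplies at least $90\%$ of the skewness, that is, $\gamma_j\langle p^3\rangle\ge0.9\,J_3(u)$. Under (B2),*

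$$
|\operatorname{corr}(u,s_j)|\le\frac{18}{\sqrt{n+1}}+\sigma_0,\qquad R_\tau\le\frac{25}{\tau^2(n+1)}.
$$

*Under (B3), the same bounds hold with larger absolute constants in place of $18$ and $25$.*

The $90\%$ condition is automatic for a single source in Gaussian noise. Take white noise of variance $\sigma^2$, orthonormal vectors $\mathbf b_m,\mathbf b'_m$, a decay rate $b>1$, and

$$
\mathbf h(\varphi)=\mathbf b_0+\sqrt2\sum_{m=1}^{\bar n}b^{-m}(\mathbf b_m\cos m\varphi+\mathbf b_m'\sin m\varphi).
$$

Here $\sigma_m=\sigma b^m$ and $\kappa=1$. For small $\sigma$, (B2) holds with $n=\lfloor\log_b(1/(10\sigma))\rfloor$, provided $\bar n\ge n$. At fixed $\tau$, every positive local maximum then has recall $O(1/\log(1/\sigma))$. A static filter with constant gain has mean squared error $\sigma^2$. Thus, as the noise vanishes, the best static filter becomes exact while the recall of the skewness maxima tends to zero.

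### 4.3 The threshold for small drift

Let $K=\bar M+k$ with $k\ge1$, and consider

$$
\mathbf x=\sum_j\big(\mathbf h_j^*+\varepsilon\boldsymbol\delta_j(\varphi)\big)s_j+\varepsilon\boldsymbol\omega. \tag{2}
$$

The $\mathbf h_j^*$ are orthonormal. The drifts $\boldsymbol\delta_j$ are bounded and have mean zero, but need not be smooth or resolved. Let the rows of $P$ be an orthonormal basis of the $k$ extra directions, and put

$$
G_j=\langle P\boldsymbol\delta_j\boldsymbol\delta_j^\top P^\top\rangle,\qquad
G=\sum_jG_j+\operatorname{cov}(P\boldsymbol\omega),\qquad
\beta_j=\max_{\mathbf v\ne0}\frac{\mathbf v^\top G_j\mathbf v}{\mathbf v^\top G\mathbf v}.
$$

We assume that $G$ is invertible, as whitening requires. The number $\beta_j$ is the largest share of variance that source $j$ holds in any extra direction.

Source $j$ *keeps* its maximum if $J_3$ has a local maximum at $L^2$ distance $O(\varepsilon)$ from $s_j$ as $\varepsilon\downarrow0$. It *loses* its maximum if some fixed neighbourhood of $s_j$ contains no local maximum for any sufficiently small $\varepsilon>0$.

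**Theorem 3 (majority threshold).** *In model (2):*

*(a) Source $j$ keeps its maximum if $\beta_j<1/2$ and loses it if $\beta_j>1/2$.*

*(b) All but at most $2k$ sources keep their maxima. If $\bar M\ge2k$, there is a noiseless drift of rank $k$ in a fixed subspace for which $2k$ sources lose them.*

*(c) Let $\boldsymbol\omega=0$ and $\boldsymbol\delta_j=\theta(\varphi)\mathbf v_j$, with a common nonzero scalar profile $\theta$ and independent standard Gaussian vectors $\mathbf v_j$. Suppose $\bar M\to\infty$ and $K/\bar M\to\varrho\in(1,2)$. With probability tending to one, every source keeps its maximum if $\varrho<3/2$, and every source loses it if $\varrho>3/2$.*

**One extra component.** Let only source 1 drift, as $\mathbf h_1^*+\varepsilon\theta\mathbf b$, where $\mathbf b$ spans the extra direction and there is no noise. Take $\theta$ symmetric with unit variance. It may vanish on an anchor window.

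The unit-norm gains are $p=a\pm\sqrt{1-a^2}\,\theta$, and $\langle p^3\rangle=3a-2a^3$. The perfect separator, $a=1$, is a local *minimum* on this circle. The positive maxima are

$$
u_\pm=\frac{1\pm\theta}{\sqrt2}\,s_1\qquad\text{for every }\varepsilon>0.
$$

These two outputs are uncorrelated and favour opposite halves of the movement, so one source appears as two components. Proposition 1′ of [1] therefore does not extend even to $K=\bar M+1$ without a further condition.

### 4.4 Other contrasts and the role of the compensator

**Proposition 4.** *Assume (B1).*

*(a) The perfect output $s_j$ is not a local maximum of $\mathbb E F(u)$ among unit-variance outputs when $F(u)=-\log\cosh u$ or $F(u)=\exp(-u^2/2)$. The same holds for $F(u)=\operatorname{sign}(u)|u|^d$ with any real $d>2$ such that $\mathbb EF(s_j)>0$.*

*(b) Each skewness maximum in Theorem 1 is converted into $s_j$ by an invertible rank-one compensator that is constant in time.*

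In this model, a compensator can raise recall from $O(1/n)$ to one without tracking the drift. An improvement over whole-recording ICA is therefore not enough to show that a time-varying filter was needed. A constant compensator trained with the same stationarity loss would be an informative baseline.

## 5 Limitations

The results concern population contrasts with centred, independent sources. They do not cover refractoriness, common synaptic drive, early stopping, or refinement based on detected spikes.

Theorems 1 and 2 require resolved drift and a single, uniformly distributed phase. The benchmark in [1] lacks full column rank, and we do not claim that this mechanism explains its results. The constants in Theorem 2 are informative only for large $n$, particularly under (B3). The constructions in Theorem 3(b,c) are instantaneous mixtures, and in (c) the limit $\varepsilon\downarrow0$ is taken for each fixed mixture.

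Throughout, small drift means small relative to the mean waveform. The drift must still stand out from the noise in the extra directions, which whitening then magnifies.

## 6 Conclusion

The small-drift guarantee for whole-recording skewness extends beyond square mixing up to a sharp threshold: a source's share of variance in the extra directions must not exceed one half. With $n$ harmonics resolved without noise, every positive skewness or kurtosis maximum that responds to the source has recall $\Theta(1/n)$ at any fixed relative threshold. A perfect static filter exists in this setting, so the loss is due to the choice of objective.

## Appendix A. Proofs

### A.1 Two lemmas

**Lemma 1 (optimality conditions).** *Let $u$ be a local maximum of $J_d$, with value $J$. For every output $y$, and every complex linear combination $y$ of outputs,*

$$
\mathbb E[u^{d-1}y]=J\,\mathbb E[uy],\qquad
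(d-1)\,\mathbb E[u^{d-2}|y|^2]\le J\big(\mathbb E|y|^2+(d-2)|\mathbb E[uy]|^2\big).
$$

*Proof.* First let $y$ be real, of unit variance and uncorrelated with $u$. Differentiating $\mathbb E(u\cos t+y\sin t)^d$ once and twice at $t=0$ gives $\mathbb E[u^{d-1}y]=0$ and $(d-1)\mathbb E[u^{d-2}y^2]\le J$. For general real $y$, write $y=\mathbb E[uy]\,u+y_\perp$ and expand. The cross term vanishes by the first identity. For complex $y$, apply the result to the real and imaginary parts. ∎

For a real trigonometric polynomial $p$ with mean $c$, define its analytic signal

$$
f=c+2\sum_{m\ge1}\hat p_me^{im\varphi}=p+iq .
$$

**Lemma 2 (Riesz identities).**

$$
\|f\|^2=2\|p\|^2-c^2,\qquad
\langle p|f|^2\rangle=\frac{4\langle p^3\rangle-c^3}{3},\qquad
\langle|f|^4\rangle\le8\langle p^2|f|^2\rangle .
$$

*Proof.* The first statement is Parseval's identity. Since $f$ has no negative frequencies, $\langle f^3\rangle=c^3$ and $\langle f^4\rangle=c^4$. Taking real parts gives

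$$
3\langle pq^2\rangle=\langle p^3\rangle-c^3,\qquad
\langle q^4\rangle=6\langle p^2q^2\rangle-\langle p^4\rangle+c^4\le6\langle p^2q^2\rangle.
$$

Substituting these into $|f|^2=p^2+q^2$ proves the other two statements. ∎

The main argument tests Lemma 1 on the shifts $g_\ell=e^{-i\ell\varphi}f$. They all have the same modulus, and local maximality forces each of them to overlap substantially with $p$. Hence $pf$ has many large Fourier coefficients, which forces $p$ to have a tall peak.

### A.2 Proof of Theorem 1

**Step 1: the maximum contains one source.** Write $u=ps_j+v$ and $J=J_d(u)$. By (B1), both terms are outputs. Given $\varphi$, they are independent and centred. Let $a=\|p\|^2\in(0,1]$.

For $d=3$, apply Lemma 1 with $y=ps_j$. It gives $\gamma_j\langle p^3\rangle=Ja$ and $2\gamma_j\langle p^3\rangle\le J(a+a^2)$. Thus $a=1$ and $v=0$.

For $d=4$, suppose $v\ne0$. Put

$$
U=\mathbb E(ps_j)^4,\qquad V=\mathbb Ev^4,\qquad W=\mathbb E[p^2v^2],
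$$

so that $J=U+V+6W$. The first-order conditions for $y=ps_j$ and $y=v$ give $Ja=U+3W$ and $J(1-a)=V+3W$. The second-order condition for $y=ps_j$ reads $3(U+W)\le J(a+2a^2)$, which simplifies to $Ja(1-a)\le3W$. Multiplying by $J$ yields $UV\le9W^2$.

Now let $\chi(\varphi)=\mathbb E[v^2\mid\varphi]$. The fourth cumulants of the sources are positive, so $U>3\langle p^4\rangle$ and $V\ge3\langle\chi^2\rangle>0$. By Cauchy–Schwarz, $UV>9\langle p^2\chi\rangle^2=9W^2$. This contradiction shows that $v=0$.

Hence $\|p\|=1$. Put $\lambda=\langle p^d\rangle>0$. For every complex trigonometric polynomial $g$ of degree at most $n$, Lemma 1 becomes

$$
\langle p^{d-1}g\rangle=\lambda\langle pg\rangle, \tag{3}
$$

$$
(d-1)\langle p^{d-2}|g|^2\rangle\le\lambda\big(\|g\|^2+(d-2)|\langle pg\rangle|^2\big). \tag{4}
$$

**Step 2: the contrast is large.** The frequencies of $f$ lie in $[0,n]$, so $g_0,\dots,g_n$ are all admissible in (4). Let $X=\langle p^2|f|^2\rangle$. Bessel's inequality for $pf$ gives $\sum_\ell|\langle pg_\ell\rangle|^2\le X$. Summing (4) over $\ell$, we obtain

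$$
(n+1)\Big(\frac{d-1}{\lambda}\langle p^{d-2}|f|^2\rangle-\|f\|^2\Big)\le(d-2)X. \tag{5}
$$

Let $d=3$. Equation (3) with $g=1$ gives $c=1/\lambda$, and $c\le\|p\|=1$. By Lemma 2, the bracket in (5) equals $\tfrac23+c^2-\tfrac23c^4\ge\tfrac23$. Since $|f|^2\in\mathcal T_n$, equation (3) also gives $X=\lambda\langle p|f|^2\rangle\le\tfrac43\lambda^2$. Therefore $\lambda^2\ge(n+1)/2$.

Let $d=4$. Then $X\ge\lambda$, so the bracket is at least $3X/\lambda-2\ge X/\lambda$. Therefore $\lambda\ge(n+1)/2$.

Set $\Lambda=\lambda^{2/(d-2)}$. We have $\lambda\le\|p\|_\infty^{d-2}$, and Cauchy–Schwarz on the Fourier series bounds $\|p\|_\infty$. In both cases, then,

$$
\frac{n+1}{2}\le\Lambda\le\|p\|_\infty^2\le2n+1. \tag{6}
$$

Finally, apply (3) to $g=e^{-im\varphi}$, using $\langle|p|^3\rangle\le\sqrt\lambda$ when $d=4$. This gives

$$
|\hat p_m|^2\le\frac{\langle|p|^{d-1}\rangle^2}{\lambda^2}\le\frac1\Lambda\le\frac2{n+1}\qquad(|m|\le n). \tag{7}
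$$

**Step 3: parts (a) and (b).** The upper bound in (a) is (7) with $m=0$. For $d=3$ we have $c^2=1/\Lambda$, so (6) gives the lower bound.

The upper bound in (b) follows from Markov's inequality for $p^2$ and (6). For the lower bound, Bernstein's inequality $\|p'\|_\infty\le n\|p\|_\infty$ shows that $|p|\ge\tau\|p\|_\infty$ within distance $(1-\tau)/n$ of a peak of $|p|$.

**Step 4: a single window.** Let $\nu=1-p^{d-2}/\lambda$. By (6), $\nu\le3$ everywhere. Conditions (3) and (4) imply

$$
\langle\nu pg\rangle=0,\qquad
\langle\nu|g|^2\rangle\ge\tfrac12\big(\|g\|^2-|\langle pg\rangle|^2\big). \tag{8}
$$

For $1\le\ell\le n$, define

$$
t=\sum_{m=n-\ell+1}^{n}\hat p_me^{im\varphi},\qquad g=e^{i\ell\varphi}(p-t).
$$

Then $g$ has degree at most $n$, and $\|g\|^2=1-\|t\|^2$. All frequencies of $e^{i\ell\varphi}t$ exceed $n$, so $\langle pg\rangle=\langle p^2e^{i\ell\varphi}\rangle$. The identity in (8), applied to $p$ and to $t$, gives

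$$
\langle\nu|g|^2\rangle=\langle\nu|p-t|^2\rangle=\langle\nu|t|^2\rangle\le3\|t\|^2.
$$

The inequality in (8), together with (7), now yields

$$
1-|\langle p^2e^{i\ell\varphi}\rangle|^2\le7\|t\|^2\le\frac{14\ell}{n+1}. \tag{9}
$$

The bound $14\ell/(n+1)$ holds trivially for $\ell>n$ as well.

Draw two phases independently from the density $p^2/(2\pi)$, and let $\Delta\in[-\pi,\pi]$ be their difference on the circle. By (9), $\mathbb E(1-\cos\ell\Delta)\le14|\ell|/(n+1)$ for every integer $\ell$.

Let $N$ be the least odd integer with $N\ge2/\alpha$, so that $N\le4/\alpha$. Average the last inequality over $|\ell|\le(N-1)/2$. The mean of $|\ell|$ is at most $N/4\le1/\alpha$. When $|\Delta|>\pi\alpha$, the mean of $\cos\ell\Delta$ is at most $1/(N|\sin(\Delta/2)|)\le1/(N\alpha)\le1/2$. Hence

$$
\Pr(|\Delta|>\pi\alpha)\le\frac{28}{\alpha(n+1)}.
$$

The same bound holds conditionally on some value of the second phase. The arc of half-length $\pi\alpha$ centred at that value proves (c).

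By (c) and Markov's inequality,

$$
\Pr(|p|\ge a)\le\alpha+\frac{28}{a^2\alpha(n+1)}.
$$

Taking $\alpha=\sqrt{28}/(a\sqrt{n+1})$ proves (d). If this $\alpha$ exceeds one, (d) is trivial. ∎

### A.3 Proof of Theorem 2

**Common estimates.** Put $\lambda=J_3(u)/\gamma_j>0$. Then $\|p\|\le1$ and $\langle p^3\rangle\ge0.9\lambda$.

For each admissible real gain $g$, let $y_g$ be an output supplied by (B2) or (B3). For complex $g$, set $y_g=y_{\operatorname{Re}g}+iy_{\operatorname{Im}g}$. Write $C(g)=\mathbb E[uy_g]$. The noise in $u$ has variance at most one, so

$$
|C(g)-\langle pg\rangle|\le\|g\|_\sigma,\qquad |C(g)|^2\le\|g\|^2+\|g\|_\sigma^2. \tag{10}
$$

Only source $j$ contributes to third moments involving $y_g$. Lemma 1 therefore gives

$$
\langle p^2g\rangle=\lambda C(g),\qquad
\langle(2p-\lambda)|g|^2\rangle\le\lambda\big(\|g\|_\sigma^2+|C(g)|^2\big). \tag{11}
$$

In particular, for admissible $g$ of degree at most $n$,

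$$
|\langle p^2g\rangle|\le\sqrt{1.01}\,\lambda\|g\|. \tag{12}
$$

Take $g=1$ in (10) and (11). The identity in (11) gives

$$
|c|\le1/\lambda+\sigma_0. \tag{13}
$$

The inequality in (11) gives $c\le1.01\lambda$, and hence $\tfrac23c^3\le\lambda c^2$. By Lemma 2,

$$
\langle(2p-\lambda)|f|^2\rangle
=\tfrac83\langle p^3\rangle-2\lambda\|p\|^2+\lambda c^2-\tfrac23c^3\ge0.4\lambda. \tag{14}
$$

**Case (B2).** Use the shifts $g_\ell=e^{-i\ell\varphi}f$ with $\lfloor n/2\rfloor\le\ell\le n$. There are $n'\ge(n+1)/2$ of them.

If $\bar n=n$, then $\|g_\ell\|_\sigma^2\le0.01\|f\|^2\le0.02$. If $\bar n>n$, then $\|f\|_\sigma^2\le2\|p\|_\sigma^2\le2\kappa$. Separating the frequencies $m<\ell$ and $m\ge\ell$ of $f$, the decay condition gives

$$
\|g_\ell\|_\sigma^2\le0.01\|f\|^2+\frac{\|f\|_\sigma^2}{100\kappa}\le0.04.
$$

In either case, (11) and (14) give $|C(g_\ell)|\ge0.6$. Then (10) gives $|\langle pg_\ell\rangle|\ge0.4$.

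Bessel's inequality now yields $0.16\,n'\le\|pf\|^2\le2\|p\|_\infty^2$. Thus $\|p\|_\infty^2\ge(n+1)/25$, and Markov's inequality proves the recall bound.

For the correlation, let $B=\sum_\ell\zeta_\ell e^{-i\ell\varphi}$, with unimodular $\zeta_\ell$ chosen so that $\langle pfB\rangle\ge0.4n'$. The polynomial $|B|^2$ lies in $\mathcal T_n$ and has norm at most $\|B\|_\infty\|B\|\le n'^{3/2}$. By Cauchy–Schwarz and (12),

$$
0.16\,n'^2\le\|f\|^2\langle p^2|B|^2\rangle\le2\sqrt{1.01}\,\lambda\,n'^{3/2}.
$$

Hence $\lambda\ge\sqrt{n+1}/18$, and (13) gives the correlation bound.

**Case (B3).** Here $f$ has real coefficients. The functions

$$
\tilde g_\ell=\operatorname{Re}(e^{-i\ell\varphi}f),\qquad 0\le\ell\le n,
$$

are cosine polynomials of degree at most $n$, and $\|\tilde g_\ell\|_\sigma^2\le0.02$. By (10) and (11),

$$
\langle(2p/\lambda-1)\tilde g_\ell^2\rangle\le0.06+2\langle p\tilde g_\ell\rangle^2.
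$$

Insert $2\tilde g_\ell^2=|f|^2+\operatorname{Re}(f^2e^{-2i\ell\varphi})$, apply (14), and sum over $\ell$. With $X=\langle p^2|f|^2\rangle$ and $S=\sum_{\ell=0}^ne^{-2i\ell\varphi}$, Bessel's inequality and Cauchy–Schwarz give

$$
0.14(n+1)\le2X+\|f^2\|\Big(\frac{\|pS\|}{\lambda}+\frac{\|S\|}{2}\Big). \tag{15}
$$

Since $|f|^2$ is a cosine polynomial of degree at most $n$, (12) gives $X\le2\lambda\|f^2\|$. Lemma 2 gives $\|f^2\|^2\le8X$. Therefore $\|f^2\|\le16\lambda$ and $X\le32\lambda^2$.

Split $S$ into two sums, each with at most $\lfloor n/2\rfloor+1$ consecutive terms. The squared modulus of each is a cosine polynomial of degree at most $n$ and norm at most $(n+1)^{3/2}$. By (12), $\|pS\|\le2\sqrt{2\lambda}\,(n+1)^{3/4}$. Also $\|S\|=\sqrt{n+1}$.

With $\xi=\lambda/\sqrt{n+1}$, inequality (15) now implies

$$
0.14\le64\xi^2+46\sqrt\xi+8\xi.
$$

So $\xi$ is at least a positive absolute constant. The correlation bound follows from (13). The recall bound follows from Markov's inequality and $\|p\|_\infty\ge\langle p^3\rangle\ge0.9\lambda$. ∎

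### A.4 Proof of Theorem 3

**(a)** Let $H$ have columns $\mathbf h_j^*$, and change coordinates to

$$
\mathbf z_\varepsilon=\big(H^\top\mathbf x,\ \varepsilon^{-1}G^{-1/2}P\mathbf x\big).
$$

For $\varepsilon>0$ this preserves the set of outputs. The first block is $\mathbf s$ plus a term linear in $\varepsilon$, and the second block does not depend on $\varepsilon$. Since the drifts have mean zero, the limit $\mathbf z_0$ has identity covariance. The skewness of $\mathbf w^\top\mathbf z_\varepsilon$ is therefore jointly smooth in $\mathbf w$ on the unit sphere and in $\varepsilon$ near zero.

Write $\tilde{\boldsymbol\delta}_i=G^{-1/2}P\boldsymbol\delta_i$ and $\tilde G_i=G^{-1/2}G_iG^{-1/2}$. The largest eigenvalue of $\tilde G_i$ is $\beta_i$. At $\varepsilon=0$ and $\mathbf w=(\mathbf a,\mathbf v)$, the skewness is

$$
\sum_i\gamma_i\Big(a_i^3+3a_i\,\mathbf v^\top\tilde G_i\mathbf v+\big\langle(\mathbf v^\top\tilde{\boldsymbol\delta}_i)^3\big\rangle\Big). \tag{16}
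$$

Near $(\mathbf e_j,0)$, eliminate $a_j$ using the unit-norm constraint. Then (16) equals

$$
\gamma_j\Big(1-\tfrac32\sum_{i\ne j}a_i^2-\tfrac32\,\mathbf v^\top(I-2\tilde G_j)\mathbf v\Big)
$$

up to terms of order three.

If $\beta_j<1/2$, this is a nondegenerate maximum. By the implicit function theorem it persists, with displacement $O(\varepsilon)$.

If $\beta_j>1/2$, the Hessian in this chart has a positive eigenvalue. By continuity it has one throughout a fixed neighbourhood, for all small $\varepsilon$. That neighbourhood contains no local maximum.

Since $\operatorname{cov}(\mathbf z_\varepsilon)=I+O(\varepsilon)$, both conclusions transfer from filters to outputs.

**(b)** We have $\sum_j\beta_j\le\sum_j\operatorname{tr}\tilde G_j\le k$. So at most $2k$ sources have $\beta_j\ge1/2$, and the rest keep their maxima by (a).

For the example, let $\mathbf b_1,\dots,\mathbf b_k$ be the rows of $P$. Choose a bounded $\theta$ with mean zero, variance one and $\langle\theta^3\rangle\ne0$. Set $\boldsymbol\delta_{2i-1}=\boldsymbol\delta_{2i}=\theta\mathbf b_i$ for $1\le i\le k$, and set the other drifts and the noise to zero. The mixing is then $D(\varphi)H$, where

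$$
D(\varphi)=I+\varepsilon\theta(\varphi)\sum_{i=1}^k\mathbf b_i(\mathbf h^*_{2i-1}+\mathbf h^*_{2i})^\top.
$$

This is an invertible drift of rank $k$ in a fixed subspace. Here $\mathbf z_\varepsilon=\mathbf z_0$, so (16) is exact for every $\varepsilon>0$.

For $j\in\{2i-1,2i\}$ we have $\tilde G_j=\tfrac12\mathbf e_i\mathbf e_i^\top$. The Hessian at $(\mathbf e_j,0)$ has a one-dimensional kernel, along the coordinate $v_i$. The coefficient of $v_i^3$ is $2^{-3/2}(\gamma_{2i-1}+\gamma_{2i})\langle\theta^3\rangle\ne0$.

Solve the stationarity equations for the remaining coordinates by the implicit function theorem. They are $O(v_i^2)$, so substituting them leaves a function of $v_i$ with the same nonzero cubic leading term. The critical point is therefore isolated and is not a maximum. All $2k$ drifting sources lose their maxima.

**(c)** The $\bar M\times k$ matrix with rows $(P\mathbf v_j)^\top$ is standard Gaussian. The number $\beta_j$ is the $j$th diagonal entry of the orthogonal projection onto its column space, which is a uniformly random $k$-dimensional subspace. Thus $\beta_j$ has the law of $\sum_{i\le k}Z_i^2/\sum_{i\le\bar M}Z_i^2$ for independent standard Gaussians $Z_i$.

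Exponential concentration of chi-squared variables and a union bound give $\max_j|\beta_j-(\varrho-1)|\to0$ in probability. Part (a) completes the proof. ∎

### A.5 Proof of Proposition 4

**(a)** Choose $g\in\mathcal T_n$ with $\langle g\rangle=0$ and $\|g\|=1$. The outputs $u_t=(\cos t+g\sin t)s_j$ have unit variance, and

$$
\frac{\mathrm d^2}{\mathrm dt^2}\,\mathbb EF(u_t)\Big|_{t=0}=\mathbb E\big[s_j^2F''(s_j)-s_jF'(s_j)\big].
$$

For the two even contrasts, $u^2F''(u)-uF'(u)=u^3\,(F'(u)/u)'$ is positive whenever $u\ne0$. For the signed power, the second derivative equals $d(d-2)\,\mathbb EF(s_j)>0$. In each case $t=0$ is not a local maximum.

**(b)** In whitened coordinates, let $\mathbf w$ and $\mathbf w^*$ be the unit filters that produce $u$ and $s_j$. Set $A=I+\mathbf w(\mathbf w^*-\mathbf w)^\top$. Then $\mathbf w^\top A=\mathbf w^{*\top}$, so the compensated output is $s_j$. By Step 2 of Section A.2,

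$$
\det A=\mathbf w^\top\mathbf w^*=\operatorname{corr}(u,s_j)=1/\lambda>0,
$$

so $A$ is invertible. ∎
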